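# A lower bound for iterations in the Jensen-Shannon metric

Claude

*Autonomous unpublished manuscript*

Abstract— **We study maps of the set of all distributions on $N\ge3$ letters into itself that do not increase the Jensen-Shannon metric. We construct one that needs at least $c\,\varepsilon^{-(N-3)}$ iterations before an orbit repeats itself to within $\varepsilon$, at any lag up to $N!$. The exponent is optimal up to an additive constant, since $C\varepsilon^{-(N+7)}$ iterations always suffice. Here $c$ and $C$ depend only on $N$. Moreover, every orbit converges to a cycle, and the possible periods are exactly the orders of permutations of $N$ letters.**

## I. Introduction

Let $\mathcal F_N$ be the set of probability distributions on $N$ letters. Endres and Schindelin [4] proved that the function $D$ given by

$$D^2(P,Q)=\sum_{k=1}^N L(p_k,q_k),\qquad L(p,q)=p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q},$$

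is a metric on $\mathcal F_N$. Their stated reason for wanting a metric was Banach's fixed point theorem, which makes an iteration converge if each step shrinks distances by a fixed factor. We ask how far this guarantee extends when the factor is 1.

Call $T:\mathcal F_N\to\mathcal F_N$ *nonexpansive* if $D(TP,TQ)\le D(P,Q)$ for all $P,Q$. Every Markov kernel is an example. Since $T$ may permute the letters, cycles have to be allowed. We therefore consider the worst-case residual

$$\Delta_N(t)=\sup_{T,P}\ \min_{1\le d\le N!}D(T^tP,T^{t+d}P),$$

where $T$ is nonexpansive. For $N\ge3$, with $n$ the largest odd number not exceeding $N$, we prove

$$c\,t^{-1/(n-2)}\le\Delta_N(t)\le C\,t^{-1/(N+7)}\qquad(t\ge1).\tag{1}$$

Throughout, $T$ is defined on all of $\mathcal F_N$ and logarithms are natural. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $N$ unless we say otherwise.

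## II. Motivation

This section explains why (1) should be expected. The proofs use only formulas (2)–(4) from it.

Put $p=m(1+s)$ and $q=m(1-s)$. Then

$$L(p,q)=m\sum_{j\ge1}\frac{s^{2j}}{j(2j-1)},\qquad(\sqrt p-\sqrt q)^2=2m\bigl(1-\sqrt{1-s^2}\bigr).\tag{2}$$

Both expressions lie between $ms^2$ and $2ms^2$. For $\ell(a,b):=L(a^2,b^2)$ and $a,b\ge0$, not both zero, this gives

$$\tfrac12(a-b)^2\le\ell(a,b)\le2(a-b)^2,\tag{3}$$

and a comparison of the two series gives

$$\ell(a,b)=(a-b)^2-\frac{(a-b)^4}{3(a+b)^2}+O\!\left(\frac{(a-b)^6}{(a+b)^4}\right).\tag{4}$$

The first term of (4) is the $\chi^2$ approximation of [4], written in square-root coordinates. It is Euclidean. If it were exact, an iteration could rotate forever by an irrational multiple of $\pi$, and $\Delta_N(t)$ would not tend to zero. The second term prevents this, because it distinguishes the individual letters.

Its effect can be very weak, however. Place the letters evenly on a circle and perturb the uniform distribution by a cosine wave of amplitude $r$. A sum over $N$ equally spaced points agrees with the integral for all harmonics of order less than $N$. Turning such waves therefore changes their squared distances, which are of order $r^2$, only at order $r^N$. A loss of amplitude of order $r^{N-1}$ per step should compensate, and this suggests $r\approx t^{-1/(N-2)}$. The difficulty is to extend this motion to a map that is nonexpansive for *all* pairs of distributions.

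## III. Proof of the lower bound

We first bring all distributions close to the uniform one.

*Definition 1:* For $0<a<1/N$, let $F_aP$ be the distribution with entries $\max(\lambda p_k,a)$, where $\lambda\in(0,1]$ is the unique number for which these sum to 1.

*Lemma 1:* $F_a$ is nonexpansive, and it fixes every distribution whose entries are at least $a$.

*Proof:* The second claim is clear. Write $p_k(a),q_k(a)$ for the entries of $F_aP,F_aQ$. They are continuous and piecewise affine in $a$, and tend to $p_k,q_k$ as $a\to0$. Let $A=\{k:p_k(a)=a\}$. Away from the finitely many break points, the motion of $F_aP$ contributes

$$\sum_{k\in A}\log\frac{2a}{a+q_k(a)}-\frac{|A|}{1-|A|a}\sum_{k\notin A}p_k(a)\log\frac{2p_k(a)}{p_k(a)+q_k(a)}$$

to the derivative of $D^2(F_aP,F_aQ)$. The first sum is nonpositive because $q_k(a)\ge a$. For the same reason, $F_aP$ has at least as much mass outside $A$ as $F_aQ$, so the second sum is nonnegative by the log-sum inequality. The motion of $F_aQ$ is treated in the same way. Hence the distance is nonincreasing in $a$. ◇

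We can now give the example.

*Theorem 1:* Let $N\ge3$ and let $n$ be the largest odd number not exceeding $N$. There are a nonexpansive $T$ and a $P\in\mathcal F_N$ such that, for all integers $t,d\ge1$,

$$D(T^tP,T^{t+d}P)\ge c\,|\sin d|\;t^{-1/(n-2)}.$$

*Proof:* We may assume that $N$ is odd. For even $N$, merge the last two letters, which does not increase $D$, apply the map for $N-1$ letters, and give the last letter probability 0.

Every distribution can be written uniquely as $p_k=(1+u(2\pi k/N))/N$, where

$$u(\alpha)=\sum_{0<|j|<N/2}\hat u_je^{ij\alpha}$$

is a real trigonometric polynomial. We identify the distribution with $u$. For functions on the circle and $0<\rho\le1$ put

$$\|f\|_\rho^2=\sum_j\rho^{-2|j|}|\hat f_j|^2,\qquad[f]_\rho=\sum_j\rho^{-|j|}|\hat f_j|,$$

$$\langle f\rangle=\frac1N\sum_{k=1}^Nf(2\pi k/N)=\sum_{j\in N\mathbb Z}\hat f_j.$$

The norm $[\cdot]_\rho$ is submultiplicative and dominates the supremum norm. For polynomials $u$ as above, $[u]_\rho\le\sqrt N\|u\|_\rho$.

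Fix a small number $b>0$. Until the end of Lemma 2, no constant depends on $b$. For $0<\|u\|_1\le b$, define $\rho(u)\in(0,1]$ by $\|u\|_{\rho(u)}=b$, and put $\rho(0)=0$. Define $G(u)$ and $T_0u$ by

$$\widehat{G(u)}_j=\frac{\rho(u)^{N-2|j|}}{N-2|j|}\,\hat u_j,\qquad(T_0u)(\alpha)=\bigl(u-\sqrt b\,G(u)\bigr)(\alpha+1).$$

Thus $T_0$ damps each harmonic and then turns the circle by one radian. Since $|T_0u|\le\sqrt N\,b$, the result is again a distribution.

*Lemma 2:* If $b$ is small enough, $T_0$ does not increase $D$ on the set $\|u\|_1\le b$.

*Proof:* Take $u\ne u'$ with $\rho:=\rho(u)\ge\rho':=\rho(u')$. Norms without a subscript refer to this $\rho$. Put

$$v=u-u',\qquad g=G(u),\qquad g'=G(u'),\qquad e=g-g'.$$

We have $\|u\|=b$ and $\|u'\|\le b\rho'/\rho$, so $\|v\|\ge b(1-\rho'/\rho)$. Together with the inequality $(1-s^m)/m\le1-s$ for $0\le s\le1$ and $m\ge1$, this yields

$$|\hat g_j|,\ |\hat g'_j|\le b\,\rho^{N-|j|},\qquad|\hat e_j|\le2\|v\|\,\rho^{N-|j|}.\tag{5}$$

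The representative of an integer modulo $N$ in $(-N/2,N/2)$ is no larger in modulus than the integer itself. Therefore (5) implies, for every $f$,

$$|\langle fg\rangle|,\ |\langle fg'\rangle|\le b\rho^N[f],\qquad|\langle fe\rangle|\le2\|v\|\rho^N[f].\tag{6}$$

Next consider the quadratic forms

$$Q_r(w)=\sum_{0<|j|<N/2}\frac{r^{N-2|j|}}{N-2|j|}|\hat w_j|^2=\int_0^rs^{N-1}\|w\|_s^2\,ds.$$

The product $ve$ has degree less than $N$, so Parseval's identity and polarization give

$$2\langle ve\rangle=Q_\rho(v)+Q_{\rho'}(v)+\int_{\rho'}^{\rho}s^{N-1}\bigl(\|u\|_s^2-\|u'\|_s^2\bigr)\,ds.$$

In the integral, $\|u\|_s\ge b\ge\|u'\|_s$. Hence

$$\langle ve\rangle\ge\frac{\rho^N\|v\|^2}{2N}.\tag{7}$$

By (2), there is a power series $R$ in two variables, convergent near the origin and without constant term, such that

$$D^2(u,u')=\bigl\langle v^2\bigl(\tfrac14+R(u,u')\bigr)\bigr\rangle.\tag{8}$$

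We follow the damping along $u_s=u-sg$, $u'_s=u'-sg'$ and $v_s=v-se$, for $0\le s\le\sqrt b$. By (5),

$$[u_s],\ [u'_s]\le Cb,\qquad[v_s-v]\le C\sqrt b\,\|v\|.$$

Evaluate $R$ and its partial derivatives $R_1,R_2$ at $(u_s,u'_s)$. Submultiplicativity gives $[R]\le Cb$ and $[R_1],[R_2]\le C$. Using (6), we find

$$\begin{aligned}\frac{d}{ds}D^2(u_s,u'_s)&=-\bigl\langle2v_s(\tfrac14+R)\,e\bigr\rangle-\bigl\langle v_s^2(R_1g+R_2g')\bigr\rangle\\&=-\tfrac12\langle ve\rangle+O\bigl(\sqrt b\,\rho^N\|v\|^2\bigr).\end{aligned}$$

By (7), for small $b$ the damping lowers $D^2$ by at least $\sqrt b\,\rho^N\|v\|^2/(8N)$.

Now take $s=\sqrt b$ and turn the circle. This leaves $\langle v_s^2\rangle$ unchanged, because $v_s^2$ has degree less than $N$. For $f=v_s^2R$, it changes $\langle f\rangle$ by at most

$$2\sum_{j\in N\mathbb Z\setminus\{0\}}|\hat f_j|\le2\rho^N[f]\le Cb\,\rho^N\|v\|^2.$$

For small $b$ this is less than the gain from the damping. ◇

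Fix such a $b$, depending only on $N$, and let $a=(1-b/N)/N$. A distribution with all entries at least $a$ has $-b/N\le u\le b$ at the $N$ sample points, so $\|u\|_1^2=\langle u^2\rangle\le b^2$. By Lemmas 1 and 2, $T=T_0\circ F_a$ is nonexpansive on $\mathcal F_N$.

Start from $u(\alpha)=r_0\cos\alpha$ with $r_0=b/N$. By induction, the $t$-th iterate is $r_t\cos(\alpha+t)$ and is fixed by $F_a$, where

$$r_{t+1}=r_t\left(1-\frac{\sqrt b}{N-2}\Bigl(\frac{r_t}{\sqrt2\,b}\Bigr)^{N-2}\right).$$

The increments of $r_t^{-(N-2)}$ are bounded, so $r_t\ge c\,t^{-1/(N-2)}$. Finally, (8) gives

$$D(T^tP,T^{t+d}P)\ge c\,|r_t-r_{t+d}e^{id}|\ge c\,r_t|\sin d|.\qquad◇$$

Since $\sin d\ne0$ for $1\le d\le N!$, the left half of (1) follows.

## IV. Asymptotic periodicity

We now show that no example can be much slower. Let $\mathbb S$ be the set of unit vectors in $\mathbb R^N$ with nonnegative entries, and identify $P$ with $(\sqrt{p_k})_k\in\mathbb S$. Then $D^2(x,y)=\sum_k\ell(x_k,y_k)$, and a nonexpansive $T$ becomes a map $V:\mathbb S\to\mathbb S$. We write $|x|$ for the Euclidean norm.

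*Lemma 3:* $Vx\cdot Vy\ge x\cdot y$ for all $x,y\in\mathbb S$.

*Proof:* Let $\gamma$ be the great-circle arc from $x$ to $y$, with unit speed, and let $\sigma=V\circ\gamma$. By (3), $\sigma$ is Lipschitz, hence differentiable at almost every interior parameter $s$. At such an $s$, a vanishing coordinate has derivative zero. So (3) and (4) give $D(\sigma(s),\sigma(s+h))/|h|\to|\sigma'(s)|$ as $h\to0$. The same holds for $\gamma$, whence $|\sigma'(s)|\le1$. The angle between $Vx$ and $Vy$ is therefore at most the length of $\gamma$. ◇

Extend $V$ to the nonnegative orthant by $V(rx)=rVx$ for $r\ge0$. The extension preserves norms and satisfies the inequality of Lemma 3, so it does not increase Euclidean distances.

*Definition 2:* Let $x,y\in\mathbb S$, with all $y_k>0$. For $\lambda>0$ put

$$\kappa=x\cdot y,\qquad z_k=\frac{x_k}{y_k},\qquad q_\kappa(z)=z^2-2\kappa z+1,$$

$$n_\lambda=\sqrt{1+2\kappa\lambda+\lambda^2},\qquad u_\lambda=\frac{x+\lambda y}{n_\lambda}\in\mathbb S,$$

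$$M_m(x;\lambda)=\sum_ky_k^2\,\frac{q_\kappa(z_k)^2}{(z_k+\lambda)^m}\qquad(m\ge2).$$

We also fix $\Lambda=N+5$.

The second term of (4) lets us read off $M_2$ from distances.

*Lemma 4:* We have

$$\frac{\partial^4}{\partial\mu^4}\Bigl(|u_\lambda-u_\mu|^2-D^2(u_\lambda,u_\mu)\Bigr)\Big|_{\mu=\lambda}=\frac{2M_2(x;\lambda)}{n_\lambda^6}-\frac{6(1-\kappa^2)^2}{n_\lambda^8}.$$

*Proof:* If $x=y$, both sides vanish. Otherwise write $u=u_\lambda$ and $du_\lambda/d\lambda=\omega v$, where $|v|=1$ and $\omega^2=(1-\kappa^2)/n_\lambda^4$. By (4), the left side is $2\omega^4\sum_kv_k^4/u_k^2$.

The numbers $A_k=u_k^2+v_k^2$ are the diagonal entries of the orthogonal projection onto the span of $x$ and $y$. Thus $\sum_kA_k=2$ and $A_k=y_k^2q_\kappa(z_k)/(1-\kappa^2)$. The claim follows on substituting this into $\sum_kv_k^4/u_k^2=\sum_kA_k^2/u_k^2-3$. ◇

Once the order of the ratios $z_k$ is known, a few of the $M_m$ determine $x$.

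*Lemma 5:* Let $x,x',y\in\mathbb S$, with all $y_k>0$, and suppose that one permutation sorts both $(z_k)$ and $(z'_k)$ into nondecreasing order. Suppose also that

$$|\kappa-\kappa'|\le\eta,\qquad|M_m(x;\Lambda)-M_m(x';\Lambda)|\le\eta\quad(2\le m\le N+4).$$

Then $|x_k-x'_k|^{N+4}\le C_Z\,\eta$ whenever $z_k,z'_k\le Z$, where $C_Z$ depends only on $N$ and $Z$.

*Proof:* If $\kappa=\kappa'=1$, then $x=x'$. By symmetry we may assume $\kappa<1$.

Let $\mathcal V$ be the real span of $1,z,z^2$ and $(z+\Lambda)^{-m}$ for $1\le m\le N+4$. Let $\mathcal W\subset\mathcal V$ be the span of $1,z,z^2$ and $q_\kappa(z)^2(z+\Lambda)^{-m}$ for $2\le m\le N+4$. The orders of the poles show that the latter functions are linearly independent for every $\kappa\in[0,1]$. So $\mathcal W$ has codimension 1. By compactness in $\kappa$, an element of $\mathcal W$ whose coefficients in the first basis are $O(1)$ also has coefficients $O(1)$ in the second. For such an element $\varphi$,

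$$\Bigl|\sum_ky_k^2\bigl(\varphi(z'_k)-\varphi(z_k)\bigr)\Bigr|\le C\eta.\tag{9}$$

Indeed, the weighted sums of $1,z_k,z_k^2$ are $1,\kappa,1$, and replacing $q_{\kappa'}$ by $q_\kappa$ changes $M_m(x';\Lambda)$ by $O(\eta)$.

We will find a $\varphi\in\mathcal W$ for which no cancellation occurs in (9). Ignore the letters with $z_k=z'_k$, list the others in the common order, and let $I_k$ be the open interval between $z_k$ and $z'_k$. Both endpoints of $I_k$ are nondecreasing in $k$. Two intervals for which $z'_k-z_k$ has opposite signs are disjoint. Hence there is a polynomial

$$\Pi(z)=\pm\prod_l\frac{z-b_l}{1+b_l},\qquad b_l\ge0,$$

of degree at most $N-1$, which has the sign of $z'_k-z_k$ on each $I_k$. For real $\beta$ put

$$\psi(z)=\frac{\Pi(z)\,(z-\kappa)^2\,(z\cos\beta-\sin\beta)^2}{(z+\Lambda)^{N+5}}.$$

Since $\psi(z)=O(z^{-2})$ at infinity, it has a primitive $\varphi\in\mathcal V$ with coefficients $O(1)$.

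To choose $\beta$, let $\sigma=\sqrt{1-\kappa^2}$ and let $\zeta=\kappa+i\sigma$, a root of $q_\kappa$. The functional

$$\mathcal L(f)=\operatorname{Re}f'(\zeta)-\frac{\operatorname{Im}f(\zeta)}{\sigma}=\operatorname{Re}f'(\zeta)-\int_0^1\operatorname{Re}f'(\kappa+i\sigma s)\,ds$$

vanishes on $\mathcal W$. The modulus of each real linear factor of $\psi$ is nondecreasing along the segment from $\kappa$ to $\zeta$. The modulus of the denominator changes there by a factor of at most $(1+\Lambda^{-2})^{\Lambda/2}\le2$. Therefore

$$|\psi(\kappa+i\sigma s)|\le2s^2|\psi(\zeta)|,$$

and the integral in $\mathcal L(\varphi)$ has modulus at most $\frac23|\psi(\zeta)|$. As $\beta$ varies, $\psi(\zeta)$ stays nonzero and takes every argument. So $\mathcal L(\varphi)$ takes both signs. It follows that $\mathcal W$ is the kernel of $\mathcal L$ in $\mathcal V$, and that $\varphi\in\mathcal W$ for some $\beta$. For this $\beta$, (9) reads

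$$\sum_ky_k^2\int_{I_k}|\psi(z)|\,dz\le C\eta.$$

Suppose $I_k\subset[0,Z]$. The numerator of $\psi$ has at most $N+3$ linear factors, each with coefficients whose moduli sum to at least 1. On at least half of $I_k$, the distance to every root is at least $|I_k|/(4N+12)$, and there each factor has modulus at least $c_Z|I_k|$. Thus $y_k^2|I_k|^{N+4}\le C_Z\eta$. Since $|x_k-x'_k|=y_k|I_k|$ and $y_k\le1$, the lemma follows. ◇

The $M_m$ need not be monotone along an orbit. We obtain them from a quantity that is.

*Lemma 6:* For $x,y\in\mathbb S$ and $\lambda,\mu,h\ge0$ let

$$E(x,y)=\max_{u,w\in\mathbb S}\bigl\{(x+\lambda y)\cdot u+(x+\mu y)\cdot w-hD^2(u,w)\bigr\}.$$

1. $E(Vx,Vy)\ge E(x,y)$.
2. There is an $h_0>0$, depending only on $N$, with the following property. If all $y_k>0$, then $E$ is a smooth function of $(\lambda,\mu,h)$ on $B=[\Lambda,\Lambda+1]^2\times[0,h_0]$. Each of its derivatives is bounded independently of $x$ and $y$, and $\partial_hE|_{h=0}=-D^2(u_\lambda,u_\mu)$.

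*Proof:* For the first part, apply $V$ to a maximizing pair and use Lemma 3.

For the second, put $s_k=x_k+y_k$, $r_k=y_k/s_k$ and $a_k(\lambda)=1+(\lambda-1)r_k$. Then $x_k+\lambda y_k=s_ka_k(\lambda)$. The function $\ell$ is $C^1$ on $\mathbb R^2$ and even in each variable, and its partial derivatives $\ell_1,\ell_2$ are homogeneous of degree 1. A maximizing pair is thus also maximizing on the full spheres. With $u_k=s_kU_k$ and $w_k=s_kW_k$, it satisfies the Lagrange equations

$$\begin{gathered}\nu U_k+h\ell_1(U_k,W_k)=a_k(\lambda),\qquad\nu'W_k+h\ell_2(U_k,W_k)=a_k(\mu),\\\sum_ks_k^2U_k^2=\sum_ks_k^2W_k^2=1.\end{gathered}\tag{10}$$

The gradient of $D^2$ is bounded on the spheres, so $\nu=n_\lambda+O(h)$ and $\nu'=n_\mu+O(h)$. Also $|\ell_1|+|\ell_2|\le C(U_k+W_k)$. For small $h$, (10) therefore gives first $U_k+W_k\le C$, and then

$$U_k=a_k(\lambda)/n_\lambda+O(h),\qquad W_k=a_k(\mu)/n_\mu+O(h).\tag{11}$$

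Now regard (10) as a system for $(U,W,\nu,\nu')$ whose parameters range over the compact set

$$1\le|s|\le2,\qquad r\in[0,1]^N,\qquad\lambda,\mu\in[\Lambda,\Lambda+1].$$

At $h=0$ it has a unique positive solution, near which it is smooth. Its Jacobian there is nonsingular: $\nu\,dU+U\,d\nu=0$ and $\sum_ks_k^2U_k\,dU_k=0$ force $d\nu=0$ and $dU=0$, and likewise for $W$.

By the implicit function theorem and compactness, for $|h|\le h_0$ there is exactly one solution within a fixed distance of this one, and all its derivatives are uniformly bounded. After decreasing $h_0$, (11) identifies it with the maximizer. The bounds for $E$ follow from

$$E=\sum_ks_k^2\bigl(a_k(\lambda)U_k+a_k(\mu)W_k-h\ell(U_k,W_k)\bigr).$$

The value of $\partial_hE$ follows from the stationarity of the maximizer. ◇

*Theorem 2:* For every nonexpansive $T:\mathcal F_N\to\mathcal F_N$, every $P$ and every $t\ge1$, there is a $d$ with $1\le d\le N!$ such that

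$$D(T^tP,T^{t+d}P)\le C\,t^{-1/(N+7)}.$$

*Proof:* As $D$ is bounded, we may assume that $t$ is large. Put

$$t'=\lfloor t/2\rfloor,\qquad\varepsilon=(t')^{-1/(N+7)},\qquad\theta=\varepsilon^{N+5}.$$

Let $x^0,x^1,\ldots\in\mathbb S$ be the orbit. Let $\tau$ be a random time with $\Pr(\tau=s)=\theta(1-\theta)^s$ for $s\ge0$, and denote expectation by $\mathcal E$.

*Step 1: an almost fixed point.* Let $m^s=\mathcal E\,x^{s+\tau}$. Since $0\le|m^s|^2\le1$, there is a $t_0<t'$ with

$$|m^{t_0+1}|^2-|m^{t_0}|^2\le1/t'=\theta\varepsilon^2.$$

Renumber the orbit so that $t_0$ becomes time 0. By Banach's theorem, there is a $v$ in the orthant with $v=\theta x^0+(1-\theta)Vv$. It satisfies $|v|\le1$ and $|Vv-v|\le2\theta$.

We have $m^0=\theta x^0+(1-\theta)m^1$, and $Vv\cdot m^1\ge v\cdot m^0$ by Lemma 3. Hence

$$|v-m^0|^2=(1-\theta)^2|Vv-m^1|^2\le(1-\theta)^2\bigl(|v-m^0|^2+\theta\varepsilon^2\bigr),$$

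so $|v-m^0|\le\varepsilon$. The entries of $m^0$ sum to at least 1, so $|v|\ge c$. Let $y\in\mathbb S$ be the normalization of $v+\theta(1,\ldots,1)$. Then

$$y_k>0,\qquad|Vy-y|\le C\theta,\qquad\mathcal E\,x_k^\tau\le2y_k+\varepsilon.\tag{12}$$

From now on Definition 2 is used with this $y$, and $\kappa_s=x^s\cdot y$.

*Step 2: almost conserved quantities.* Call a sequence of smooth functions $f_s$ on a fixed box *slow* if each derivative is uniformly bounded and, for every $\beta<1$ and every point $\xi$ of the box,

$$\mathcal E\,|f_{\tau+1}(\xi)-f_\tau(\xi)|\le C_\beta\,\theta^\beta.$$

The bounds must not depend on $T$, $P$, $t$ or $\xi$.

Consider $f_s=E(x^s,y)$ on $B$. The function $E$ is Lipschitz in $y$, so Lemma 6 and (12) give $f_{s+1}\ge f_s-C\theta$. Therefore

$$\mathcal E|f_{\tau+1}-f_\tau|\le\mathcal E(f_{\tau+1}-f_\tau)+2C\theta=\theta(\mathcal Ef_{\tau+1}-f_0)+2C\theta=O(\theta).$$

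So this sequence is slow. The same argument applies to $\kappa_s$. Hence any fixed smooth function of $(\kappa_s,\xi)\in[0,1]\times B$ is slow too.

Sums, products and restrictions of slow sequences are slow. So are their derivatives. To see this, interpolate $g=f_{\tau+1}-f_\tau$ on a grid inside the box, with a corner at $\xi$, mesh $\delta$, and $K$ points per side. For a derivative of order $j<K$, Taylor's formula gives

$$|\partial^jg(\xi)|\le C_K\Bigl(\delta^{-j}\sum_{\text{grid}}|g|+\delta^{K-j}\Bigr).$$

With $\delta$ a small multiple of $\theta^{1/K}$, the expectation is at most $C_{K,\beta}\,\theta^{\beta-j/K}$. Here $K$ may be arbitrarily large and $\beta$ arbitrarily close to 1.

Lemma 6 now shows that $D^2(u_\lambda,u_\mu)$, formed from $x^s$ and $y$, is slow. Both $n_\lambda$ and $|u_\lambda-u_\mu|^2$ are smooth functions of $(\kappa_s,\lambda,\mu)$. By Lemma 4, $M_2(x^s;\lambda)$ is slow. Differentiating in $\lambda$, we see that $M_m(x^s;\Lambda)$ is slow for $2\le m\le N+4$. We take $\beta=(N+4)/(N+5)$, so that $\theta^\beta=\varepsilon^{N+4}$.

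*Step 3: a repeated order.* For $0\le j\le N!$ and large $t$, we have $\Pr(\tau+j=s)\le2\Pr(\tau=s)$. Also $\mathcal E\tau\le1/\theta$. Apply Markov's inequality to the boundedly many random variables involved. We obtain a time $s\le C/\theta$ such that, throughout the window $s,\ldots,s+N!$:

- $\kappa$ and $M_2(\cdot\,;\Lambda),\ldots,M_{N+4}(\cdot\,;\Lambda)$ vary by at most $C\varepsilon^{N+4}$;
- each iterate $x$ satisfies $x_k\le C(y_k+\varepsilon)$ for all $k$.

The window contains $N!+1$ times. At two of them the iterates $x,x'$ have their ratios to $y$ sorted by the same permutation. If $y_k\ge\varepsilon$, the $k$-th ratios are bounded by a constant, and Lemma 5 gives $|x_k-x'_k|\le C\varepsilon$. If $y_k<\varepsilon$, both entries are themselves $O(\varepsilon)$. By (3), $D(x,x')\le C\varepsilon$.

In the original numbering both times are at most $t'+C/\theta+N!\le t$, since $1/\theta=\varepsilon^2t'$. Let $d$ be their difference. The distance between iterates $d$ steps apart never increases, so the bound holds at time $t$. ◇

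This proves (1). It remains to identify the limits.

*Theorem 3:* Every orbit of a nonexpansive $T:\mathcal F_N\to\mathcal F_N$ converges to a periodic orbit. The minimal periods that occur are exactly the orders of permutations of $N$ letters.

*Proof:* Let $g$ be a common multiple of $1,\ldots,N!$. By Theorem 2 and the triangle inequality, $D(T^tP,T^{t+g}P)\to0$. Any accumulation point of $(T^{gt}P)_t$ is therefore fixed by $T^g$. The distance to it is nonincreasing, so the sequence converges to it.

Now let $x^0,\ldots,x^{d-1}$ be an orbit of minimal period $d\ge2$, with indices taken modulo $d$. By Lemma 3 and periodicity, $V$ preserves the inner products of these points. For weights $w_j\ge0$, put $x=\sum_jw_jx^j$ and $x'=\sum_jw_jx^{j+1}$. Then $|Vx|=|x|=|x'|$ and $Vx\cdot x'\ge|x|^2$, so $Vx=x'$. In particular, all these combinations are periodic, and the normalized sum $y$ of the orbit is fixed.

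Discard the letters with $y_k=0$, which vanish on the whole orbit. To each remaining letter attach the vector $(x_k^j/y_k)_j\in\mathbb R^d$. Choose positive weights such that $|x|=1$, $x\ne y$, and the inner product with $(w_j)$ separates all distinct vectors among these and their cyclic shifts. A generic choice, suitably scaled, will do.

A nonexpansive map preserves $D$ between periodic points, and $x\cdot y=x'\cdot y$. Lemma 4 thus gives $M_2(x;\lambda)=M_2(x';\lambda)$ for all $\lambda>0$. Since $0\le\kappa<1$, the polynomial $q_\kappa$ has no real roots. The poles of these two rational functions are therefore exactly the numbers $-z_k$ and $-z'_k$, and so $\{z_k\}=\{z'_k\}$ as sets.

By the choice of weights, the cyclic shift permutes the set of attached vectors. This set has at most $N$ elements, and $d$ is the order of the permutation. Conversely, a permutation of the letters is nonexpansive, and its order is the period of any distribution with distinct entries. ◇

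## V. Discussion

The metric property of $D$ was also proved by Österreicher and Vajda [11]. Fuglede and Topsøe [5] showed that $D$ embeds isometrically in Hilbert space, and Okamura [10] that no power $D^\alpha$ with $\alpha>1$ is a metric. We know of no earlier study of the long-run behavior of general $D$-nonexpansive maps.

The closest results concern norms. Akcoglu and Krengel [1] proved convergence to cycles for bounded orbits of $\ell_1$-nonexpansive maps in finite dimension. Nussbaum, Scheutzow and Verduyn Lunel [9] determined the periods for such maps of the positive cone that fix the origin. Lemmens and van Gaans [8] proved convergence of bounded orbits to cycles in finite-dimensional strictly convex spaces with no 1-complemented Euclidean plane, and related the periods in $\ell_p$ spaces to permutations. Theorem 3 is an analogue of these results for a metric that is both Hilbertian and, in the interior, infinitesimally Euclidean. We are not aware of a counterpart of the rates (1) in that literature.

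Theorems 2 and 3 fail for the Hellinger distance when $N\ge3$, although by (3) it is within a factor $\sqrt2$ of $D$. Indeed, by Lemmas 1 and 3, $F_a$ does not increase the Hellinger distance. For $a$ close to $1/N$, follow it by an irrational plane rotation of the sphere that fixes the uniform distribution. The resulting map has orbits that are dense in small circles. The finite alphabet is also needed: for densities on a circle, an irrational rotation preserves $D$ itself.

Several of our tools are borrowed. The map $F_a$ is the relative entropy projection used by Herbster and Warmuth [6]. The point $v$ in Step 1 is Browder's approximate fixed point [2]. Comparing measures by a test function with prescribed sign changes is classical [7], and quantitative moment comparisons for atomic measures appear in Wu and Yang [12].

Finally, Theorem 1 concerns the plain iteration of Banach's theorem. It is not a lower bound for other ways of finding a fixed point. Averaging each step with the previous iterate, for example, gives a residual of order $t^{-1/2}$ in normed spaces [3], and this applies to the extension of $V$. Also, (1) measures the residual and not the distance to the limiting cycle. For plain iteration, the exact exponent between $n-2$ and $N+7$ remains open.
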